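# Eliminating Sharp Minima from Truncated SGD under Arbitrary Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient clipping combined with heavy-tailed noise keeps stochastic gradient descent (SGD) out of narrow basins. The existing theorems on this effect need regularly varying noise, and a bound on the step length that stays fixed as the learning rate tends to zero. We remove both restrictions. Our noise is a martingale difference sequence whose tail is integrable, has no exponential moment, and is comparable in all directions. The gradient may be clipped at any level between a large constant and a small multiple of the inverse learning rate. In any dimension, and with no irreducibility condition, we prove matching large deviation bounds for the time SGD spends in each region. The rate function is built from lengths in the landscape and does not depend on the noise. Hence power-law, lognormal, Weibull and irregular heavy tails all select the same minima. For iid isotropic noise with finite mean, heavy tails are also necessary for this selection rule.

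## 1 Introduction

Wide minima of the training loss are often associated with good generalization (Keskar et al., 2017). Şimşekli et al. (2019) proposed heavy-tailed gradient noise as a reason why SGD finds them, building on the metastability theory of Imkeller and Pavlyukevich (2008).

Wang, Oh and Rhee (2022) discovered that truncation strengthens this preference. Their main theorem concerns a one-dimensional loss, iid regularly varying noise, and steps truncated at a fixed length $b$. If a certain transition graph is irreducible, the fraction of time spent outside the widest attraction fields vanishes with the learning rate $\eta$. Wang and Rhee (2023, 2025) extended the theory to $\mathbb R^d$ and to innovations multiplied by a state-dependent matrix. Wang and Rhee (2026) treat first exit times under general state-dependent regularly varying noise.

These works share two restrictions. The first is the power law. The gradient noise measured by Wang, Oh and Rhee has tails between the lognormal and the normal, so it matters how heavy a tail must be. The second is the threshold. A fixed $b$ means that the gradient is clipped at norm $c=b/\eta$, which excludes a clipping level that is constant or grows more slowly than $1/\eta$.

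We show that elimination needs neither restriction. The property that matters is the absence of exponential moments. Under it, the exponential cost of moving against the gradient is asymptotically proportional to the distance travelled, whatever the slope. The law of the noise then sets the time scale but has no influence on which minima are selected.

Section 2 states the results and Section 3 gives examples. Appendix A discusses related techniques, and Appendices B–F contain the proofs.

**Technical Contributions:**

1. We prove elimination, with matching upper and lower exponents, for arbitrary heavy tails and uniformly over $c_0\eta\le b\le b_0$ (Theorem 2). The constant $b_0$ depends only on the landscape. The noise may depend on the whole past, critical points may be degenerate, and irreducibility is not assumed.
2. For a fixed threshold of any size, we extend the main theorem of Wang, Oh and Rhee to history-dependent power-law and lognormal noise (Theorem 4). The conclusion holds for individual iterates, with a rate, and after a shorter run.
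3. We prove a converse (Theorem 5). If iid isotropic noise has an exponential moment, there is a landscape on which the *wider* of two minima is eliminated.

## 2 Theoretical Results

Let $D\subset\mathbb R^d$ be compact and convex, with Euclidean projection $\Pi$. Write $B(x,r)=\{y\in D:|y-x|\le r\}$.

**Assumption 1.** The gradient $\nabla f$ is $L$-Lipschitz on a neighborhood of $D$. The flow $\Phi_t$ of $\dot x=-\nabla f(x)$ maps $D$ into $D$ for $t\ge0$. The set $\mathcal C=\{x\in D:\nabla f(x)=0\}$ is finite.

Fix $M\ge1$ with $|\nabla f|\le M$ on $D$. Every trajectory converges to a point of $\mathcal C$. Every local minimum $m$ of $f|_D$ lies in $\mathcal C$ and is strict and asymptotically stable. Its *attraction field* $\Omega(m)=\{x:\Phi_t(x)\to m\}$ is open in $D$.

With $\varphi_b(w)=w\min\{1,b/|w|\}$, we study
$$X_{n+1}=\Pi\Big(X_n-\varphi_b\big(\eta(\nabla f(X_n)-Z_{n+1})\big)\Big),\qquad c=b/\eta. \tag{1}$$
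The noise is adapted to a filtration $(\mathcal F_n)$, and $X_0\in D$ is $\mathcal F_0$-measurable. We write $\mathbb P_n,\mathbb E_n$ for conditioning on $\mathcal F_n$.

**Assumption 2.** There is a nonincreasing $H:(0,\infty)\to(0,1]$ with
$$\bar H:=\int_0^\infty H(t)\,dt<\infty,\qquad \limsup_{t\to\infty}e^{at}H(t)=\infty\quad\text{for all }a>0,$$
and there are numbers $t_\epsilon$, such that almost surely the conditional law of $Z=Z_{n+1}$ satisfies:

- (a) $\mathbb E_nZ=0$.
- (b) $\mathbb P_n(|Z|>t)\le H(t)$ for all $t>0$.
- (c) For all $\epsilon\in(0,1)$, $t\ge t_\epsilon$ and unit vectors $u$,
$$t\,\mathbb P_n\Big(|Z|\ge(1-\epsilon)t,\ \big|Z/|Z|-u\big|\le\epsilon\Big)\ge\big(tH(t)\big)^{1+\epsilon}.$$

The noise sequence may depend on $\eta$ and $b$, but $H$ and $t_\epsilon$ may not. Condition (c) replaces the usual balance between left and right tails. Since $tH(t)\to0$, constant factors in it are irrelevant. In particular, *every* iid rotation-invariant noise with finite mean and no exponential moment satisfies Assumption 2.

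The noise enters our estimates through one number, the *speed* $\gamma$:
$$Q(t)=\log\Big(1+\frac1{tH(t)}\Big),\qquad \theta(c)=\inf_{0<t\le c}\frac{Q(t)}t,\qquad \gamma=\frac{\theta(c)}\eta. \tag{2}$$
We will see that $\gamma\to\infty$ when $c\to\infty$ with $b$ bounded.

In Theorems 1 and 2, $b_0>0$ depends only on $f,D,\delta$, while $c_0$ may also depend on $H$ and $(t_\epsilon)$.

### 2.1 First Exit Times

A *chain* from $x$ to $y$ consists of points $x=x_0,\dots,x_k=y$ in $D$ and times $t_1,\dots,t_k\ge0$. Define
$$V(x,y)=\inf_{\text{chains}}\sum_{i=1}^k\big|x_i-\Phi_{t_i}(x_{i-1})\big|.$$
Following the flow is free, and a jump costs its length. The function $V$ satisfies the triangle inequality and $V(x,y)\le|x-y|$, so it is 1-Lipschitz in each variable. Also $V(x,y)=0$ if $\Phi_t(x)\to y$, and $f(y)-f(x)\le MV(x,y)$.

Put $V(x,G)=\inf_{y\in G}V(x,y)$. The *width* of a local minimum with $\Omega(m)\ne D$ is
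$$R(m)=V\big(m,D\setminus\Omega(m)\big).$$
In one dimension this is the distance from $m$ to the nearest point of $D$ outside $\Omega(m)$, the width used by Wang, Oh and Rhee.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $X_0=m$, and let $0<\delta<R(m)/3$. Let $\sigma$ be the first time the iterates come within $\delta$ of $D\setminus\Omega(m)$. There are $b_0,c_0$ such that, whenever $c_0\eta\le b\le b_0$,*
$$\mathbb P\big(e^{\gamma(R(m)-3\delta)}\le\eta\sigma\le e^{\gamma(R(m)+3\delta)}\big)\ge1-\delta.$$

The proof is in Appendix B. The depth of the attraction field does not appear in the exponent.

### 2.2 Elimination of Small Attraction Fields

Without irreducibility, the time spent at a minimum depends on how hard it is to enter as well as to leave. For $z\in\mathcal C$, let
$$W(z)=\min_{\mathcal T}\sum_{(u\to v)\in\mathcal T}V(u,v),$$
where $\mathcal T$ ranges over the spanning trees on $\mathcal C$ directed towards $z$. Define
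$$I(x)=\min_{z\in\mathcal C}\big[W(z)+V(z,x)\big]-\min_{\mathcal C}W,\qquad \mathcal M^*=\operatorname*{arg\,min}_{\mathcal C}W.$$
These objects depend only on $(f,D)$. By Proposition 3 below, $\mathcal M^*$ consists of local minima. Let
$$\Omega^*=\bigcup_{m\in\mathcal M^*}\Omega(m),\qquad \bar V=\max_{D\times D}V\le\operatorname{diam}D,\qquad \mu_n(G)=\frac1n\sum_{i=0}^{n-1}\mathbf 1\{X_i\in G\}.$$

**Theorem 2 (main result).** *Let Assumptions 1 and 2 hold and let $\delta>0$. There are $b_0,c_0$ such that, whenever $c_0\eta\le b\le b_0$ and $n\ge\eta^{-1}e^{\gamma(\bar V+\delta)}$, for every initial condition,*
$$\mathbb E\mu_n(G)\le\exp\big(-\gamma(\inf_GI-\delta)\big)\qquad\text{for all Borel }G\subset D, \tag{3}$$
$$\mathbb E\mu_n\big(B(y,\delta)\big)\ge\exp\big(-\gamma(I(y)+\delta)\big)\qquad\text{for all }y\in D. \tag{4}$$
*In particular, for some $\delta>0$ depending only on $(f,D)$,*
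$$\mathbb E\mu_n(D\setminus\Omega^*)\le e^{-\gamma\delta}. \tag{5}$$

Thus $\mu_n(D\setminus\Omega^*)\to0$ in probability as $\eta\to0$ in each of three regimes: a small fixed $b$, a large fixed clipping level $c$, and any choice in between. When $b\to0$ and $c\to\infty$, (3) and (4) form a large deviation principle for $\mathbb E\mu_n$, with speed $\gamma$ and rate function $I$.

The next result describes the minima that survive.

**Proposition 3.** *Let Assumption 1 hold.*

1. *Every point of $\mathcal M^*$ is a local minimum, and $I(x)=0$ if and only if $x\in\mathcal M^*$.*
2. *Suppose there are at least two local minima, and draw an edge $m\to m'$ when $V(m,m')=R(m)$. If this graph is irreducible, then $I(m)=\max R-R(m)$. Hence $\mathcal M^*$ is the set of widest minima.*
3. *If $d=1$, then $I=S-\min_DS$, where $S(x)=\int^x\operatorname{sign}f'(u)\,du$.*

Both results are proved in Appendix C. In one dimension, part 3 says that SGD behaves like a Gibbs sampler for the loss with every slope replaced by $\pm1$.

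### 2.3 Extension to Large Thresholds

When $b$ is comparable to the widths, the number of jumps matters. We treat this case for a class of tails that includes power laws and lognormal laws.

**Assumption 3.** The function $Q$ is slowly varying. For all $\epsilon\in(0,1)$, $t\ge t_\epsilon$ and $|w|\le1$,
$$t\,\mathbb P_n(|Z_{n+1}/t-w|\le\epsilon)\ge(tH(t))^{1+\epsilon}.$$

For $A\subset D$, let $A^r$ be its closed $r$-neighborhood in $D$, and let $\mathcal O(A)=\bigcup_{t\ge0}\Phi_t(A)$. For a local minimum $m$, set
$$\Gamma_0=\{m\},\qquad \Gamma_{j+1}=\mathcal O(\Gamma_j^{\,b}),\qquad J(m)=\min\{j:\Gamma_j\not\subset\Omega(m)\}.$$
Following Wang, Oh and Rhee, call a transition $m\to m'\neq m$ *typical* if $\Gamma_{J(m)}$ meets $\Omega(m')$. Let $J^*=\max_mJ(m)$, and let $\mathcal M^{\rm large}$ be the set of maximizers.

**Theorem 4.** *Let Assumptions 1–3 hold and fix $b>0$. Suppose there are at least two attraction fields, their union is dense in $D$, and $J^*\ge2$. Suppose that $\mathcal M^{\rm large}$ can be reached from every local minimum by typical transitions. Then for every $\delta>0$ and all sufficiently small $\eta$,*
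$$\mathbb P\Big(X_n\notin\bigcup_{m\in\mathcal M^{\rm large}}\Omega(m)\Big)\le e^{-(1-\delta)Q(1/\eta)}\qquad\text{for all }n\ge\eta^{-1}e^{(J^*-1+\delta)Q(1/\eta)}.$$

The proof is in Appendix D. In the setting of Wang, Oh and Rhee, $Q(t)\sim(\alpha-1)\log t$ and $J(m)=\lceil R(m)/b\rceil$. Our graph equals theirs provided no distance from a minimum to a maximum is a multiple of $b$. This excludes countably many thresholds, at which an edge of their graph can have transition rate zero.

Their Theorem 2 is trivial for $J^*=1$. For $J^*\ge2$ it gives a vanishing time average over runs of length $\eta^{-\beta}$ with $\beta>1+(\alpha-1)J^*$. Theorem 4 needs only $\beta>1+(\alpha-1)(J^*-1)$, and bounds the probability for each later iterate by $\eta^{\alpha-1-o(1)}$.

### 2.4 Necessity of Heavy Tails

**Theorem 5.** *Let the noise be iid, rotation-invariant and not identically zero, with $\mathbb Ee^{a|Z_1|}<\infty$ for some $a>0$. There is a pair $(f,D)$ satisfying Assumption 1, with two local minima, such that*
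$$R(m_1)=2,\qquad R(m_2)=1,\qquad \mathcal M^*=\{m_1\},$$
*and with the following property. For some $c_0,C<\infty$, all $c_0\eta\le b\le1/8$ and all $n\ge e^{a/\eta}$,*
$$\mathbb P\big(X_n\in\Omega(m_1)\big)\le Ce^{-a/(16\eta)}.$$

The proof is in Appendix E. Theorems 2 and 5 together give an exact criterion.

**Corollary 6.** *For iid, rotation-invariant noise with $0<\mathbb E|Z_1|<\infty$, the following are equivalent.*

1. *$\mathbb Ee^{a|Z_1|}=\infty$ for all $a>0$.*
2. *For every $(f,D)$ satisfying Assumption 1, there is $b_0>0$ such that $\limsup_n\mathbb E\mu_n(D\setminus\Omega^*)\to0$ as $c\to\infty$, uniformly in $b\le b_0$.*

## 3 Examples

**Speeds.** The three standard families of tails give the following speeds as $c\to\infty$.

| Tail | $H(t)$ for large $t$ | Asymptotic speed $\gamma$ |
|---|---|---|
| Power law, $\alpha>1$ | $t^{-\alpha}$ | $(\alpha-1)\log(c)/b$ |
| Lognormal type | $e^{-(\log t)^2}$ | $(\log c)^2/b$ |
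| Weibull, $0<\kappa<1$ | $e^{-t^\kappa}$ | $c^\kappa/b$ |

Theorem 2 also covers laws supported on a sparse sequence of radii, which need not be subexponential. For these, the infimum in (2) can be approached far below $c$.

**Dependent noise.** Let $Z_{n+1}=\Sigma_n\xi_{n+1}+\xi'_{n+1}$, where:

- the $\xi_n$ are iid and rotation-invariant, with Pareto ($\alpha>1$) or lognormal radius, and $\xi_{n+1}$ is independent of $\mathcal F_n$;
- $\Sigma_n$ is any $\mathcal F_n$-measurable matrix, with $\Sigma_n$ and $\Sigma_n^{-1}$ uniformly bounded;
- $\xi'$ is a bounded martingale difference sequence, such as minibatch noise.

Assumptions 2 and 3 hold, because rescaling $t$ by a constant changes $Q(t)$ by a factor $1+o(1)$.

**A landscape.** The test function of Wang, Oh and Rhee has minima near $-1.51,-0.66,0.49,1.32$ and maxima at $-1.3,0.2,0.7$. At $b=0.5$ the second and fourth minima survive. For small $b$ their transition graph is reducible. Proposition 3 gives $I\approx0.43,\ 0,\ 0.57,\ 0.16$ at the four minima. So for small $b$ only the second survives, for every noise satisfying Assumption 2.

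## References

- S. Asmussen and M. Pihlsgård. Performance analysis with truncated heavy-tailed distributions. *Methodol. Comput. Appl. Probab.*, 2005.
- W. Azizian, F. Iutzeler, J. Malick and P. Mertikopoulos. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. arXiv:2406.09241, 2024.
- A. Chakrabarty. Effect of truncation on large deviations for heavy-tailed random vectors. arXiv:1107.2476, 2011.
- R. Easton. Chain transitivity and the domain of influence of an invariant set. *Lecture Notes in Math.* 668, 1978.
- A. Fathi and P. Pageault. Aubry–Mather theory for homeomorphisms. *Ergodic Theory Dynam. Systems*, 2015.
- M. Freidlin and A. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 3rd edition, 2012.
- P. Imkeller and I. Pavlyukevich. Metastable behaviour of small noise Lévy-driven diffusions. *ESAIM Probab. Stat.*, 2008.
- P. Imkeller, I. Pavlyukevich and T. Wetzel. First exit times for Lévy-driven diffusions with exponentially light jumps. *Ann. Probab.*, 2009.
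- A. J. E. M. Janssen and B. Zwart. Infinite-horizon Fuk–Nagaev inequalities. *J. Appl. Probab.*, 2025.
- N. Keskar, D. Mudigere, J. Nocedal, M. Smelyanskiy and P. Tang. On large-batch training for deep learning: generalization gap and sharp minima. *ICLR*, 2017.
- U. Şimşekli, L. Sagun and M. Gürbüzbalaban. A tail-index analysis of stochastic gradient noise in deep neural networks. *ICML*, 2019.
- X. Wang, S. Oh and C.-H. Rhee. Eliminating sharp minima from SGD with truncated heavy-tailed noise. *ICLR*, 2022. arXiv:2102.04297.
- X. Wang and C.-H. Rhee. Large deviations and metastability analysis for heavy-tailed dynamical systems. arXiv:2307.03479, 2023.
- X. Wang and C.-H. Rhee. Global dynamics of heavy-tailed SGDs in nonconvex loss landscape: characterization and control. arXiv:2510.20905, 2025.
- X. Wang and C.-H. Rhee. First-exit time analysis for truncated heavy-tailed dynamical systems. arXiv:2602.07968, 2026.

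## Appendix A. Existing Analyses and Scope of the Results

**Techniques we build on.** The use of spanning trees is due to Freidlin and Wentzell (2012, Chapter 6). Azizian et al. (2024) apply it to SGD with sub-Gaussian noise, where the selected minima depend on the noise statistics.

Exponential bounds for sums of truncated heavy-tailed variables belong to the Fuk–Nagaev tradition; see Asmussen and Pihlsgård (2005), Chakrabarty (2011), and Janssen and Zwart (2025). The quantity $\theta(c)$ plays the role of the Lundberg exponent of such a sum. Imkeller et al. (2009) study one-dimensional exit times for jumps lighter than any power law.

Pricing a chain by the sum of its jumps goes back to Easton (1978); see also Fathi and Pageault (2015). The counting of large jumps in Appendix D is the idea of Wang, Oh and Rhee.

**Scope.** Our estimates are on the logarithmic scale. They do not provide the prefactors or the Markov chain scaling limit that Wang and Rhee obtain under regular variation. The run length in Theorem 2 is polynomial in $1/\eta$ for power laws with fixed $b$. It is longer for the lighter tails of Section 3 and for vanishing thresholds. Theorem 1 shows that a run exponential in $\gamma$ is unavoidable.

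## Appendix B. Proof of Theorem 1

**Conventions.** Assumptions 1 and 2 are in force, except in Appendix E. We take $b\le\bar b$ for an arbitrary fixed $\bar b$ and let $c\to\infty$, so $\eta\le\bar b/c\to0$. Every $o(\cdot)$ term, and every phrase "for large $c$", is deterministic and uniform in $b$, $X_0$ and the noise sequence. The noise assumptions survive a shift by an almost surely finite stopping time, so each lemma can be applied from such a time.

Take $T\ge1$, and $\rho>0$ small enough that the balls $B_z=B(z,\rho)$, $z\in\mathcal C$, are disjoint. Put
$$N=\lceil T/\eta\rceil,\qquad \mathcal B=\bigcup_zB_z,\qquad \nu=\min\{k\ge1:X_{kN}\in\mathcal B\}.$$
Multiples of $N$ are *block times*. The path $X_0,\dots,X_{\nu N}$ is an *excursion*.

The following four lemmas are proved in Appendix F.

**Lemma B.1 (tracking).** *We have $\gamma\to\infty$. For $T>0$ and $0<\lambda<e^{-LT}$,*
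$$\mathbb E_0\exp\Big(\lambda\gamma\max_{n\le\lceil T/\eta\rceil}|X_n-\Phi_{n\eta}(X_0)|\Big)\le e^{o(\gamma)}.$$
*In particular, the maximum is below any fixed positive number with probability $1-o(1)$.*

**Lemma B.2 (excursions).** *Fix $T,\rho$ as above. There are $a',j_0>0$ such that, for large $c$, $\mathbb P_0(\nu>j)\le e^{-a'\gamma j}$ for all $j\ge j_0$. Moreover, for $\delta>0$, large $c$ and all Borel $G\subset D$,*
$$\mathbb E_0\big[\nu\,\mathbf 1\{X_n\in G\text{ for some }n\le\nu N\}\big]\le e^{-\gamma(V(X_0,G)-\delta)}.$$
*In particular, $\mathbb E_0\nu\le e^{\gamma\delta}$.*

**Lemma B.3 (reaching a point).** *For $\delta>0$ there are $T_1,b_1>0$, depending only on $f,D,\delta$, such that for $b\le b_1$, large $c$ and all $y\in D$,*
$$\mathbb P_0\big(X_n\in B(y,b)\text{ for some }n\le T_1/\eta\big)\ge e^{-\gamma(V(X_0,y)+\delta)}.$$

**Lemma B.4 (one large noise).** *Let $U$ be a Borel set, possibly depending on $X_0$, with $\mathbb P_n(Z_{n+1}\in U)\ge q$ for all $n$. Let $\tau=\min\{n\ge1:Z_n\in U\}$ and $M_1=M+4\bar H$. If $\ell$ is a positive integer with $\ell q\le1/2$, then*
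$$\mathbb P_0\big(\tau\le\ell,\ |X_{\tau-1}-X_0|\le M_1\eta\ell\big)\ge\ell q/2.$$

*Proof of Theorem 1.* Let $G=(D\setminus\Omega(m))^\delta$ and $R=R(m)$. Then $V(m,G)\ge R-\delta>0$.

For the lower bound, take $T=1$, $\rho\le\delta/2$ and $K=\lceil e^{\gamma(R-3\delta)}\rceil$. Every ball $B_z$ with $z\ne m$ lies in $G$. So if $\sigma\le KN$, then $G$ is reached by an excursion that starts in $B_m$ at one of the first $K$ block times. By Lemma B.2 this has probability at most
$$Ke^{-\gamma(R-2\delta-\rho)}\le2e^{-\gamma\delta/2}.$$

For the upper bound, choose $y\in D\setminus\Omega(m)$ with $V(m,y)=R$. Every $x\in\Omega(m)$ has $V(x,m)=0$, hence $V(x,y)\le R$. With $b_0=\min\{b_1,\delta\}$, repeated use of Lemma B.3 gives $\mathbb E\sigma\le\lceil T_1/\eta\rceil e^{\gamma(R+\delta)}$. Markov's inequality finishes the proof. ∎

## Appendix C. Proofs for Section 2.2

### C.1 Proof of Theorem 2

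The iterates need not be Markov. We therefore build a finite Markov chain from expected transition counts and compare the counts with its stationary law.

We use the tree formula (Freidlin and Wentzell, 2012, Chapter 6, Lemma 3.1). For an irreducible stochastic matrix $\mathsf P$ on a finite set, the stationary law satisfies
$$\pi(z)\propto\sum_{\mathcal T}\prod_{(u\to v)\in\mathcal T}\mathsf P(u,v),$$
where the sum is over spanning trees directed towards $z$.

**Step 1: one excursion.** Let $p=|\mathcal C|$ and $\epsilon=\delta/(6p+6)$, and choose $\rho\le\epsilon$. Take $T_1,b_1$ from Lemma B.3 with tolerance $\epsilon$, and set
$$T=T_1+1,\qquad b_0=\min\{b_1,\ \rho e^{-L(T+1)}/2\}.$$
These depend only on $f,D,\delta$.

Fix $y\in D$. By Lemmas B.3 and B.1, with probability at least $\frac12e^{-\gamma(V(X_0,y)+\epsilon)}$ the iterates reach $B(y,b)$ by time $T_1/\eta$ and then follow the flow within $\rho/2$ for $N$ steps. This event has two consequences.

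- (α) If $y\in\mathcal C$, then $X_N\in B_y$, because $e^{L(T+1)}b\le\rho/2$.
- (β) At least $\tau_0/\eta$ of the points $X_0,\dots,X_{N-1}$ lie in $B(y,\delta)$, where $\tau_0=\min\{1/2,\delta/(2M)\}$.

By (α) and Lemma B.2, for $X_0\in B_z$ and large $c$,
$$e^{-\gamma(V(z,z')+3\epsilon)}\le\mathbb P_0(X_{\nu N}\in B_{z'})\le e^{-\gamma(V(z,z')-3\epsilon)}. \tag{6}$$

**Step 2: an averaged chain.** Let $K$ be $\lfloor n/N\rfloor$ or $\lceil n/N\rceil$. Then $K\ge e^{\gamma(\bar V+\delta)}/(2T+2)$.

Let $u_z$ be the expected number of $k\in\{0,\dots,K-1\}$ with $X_{kN}\in B_z$. It is positive by (α). Let $F_{zz'}$ be the expected number of those $k$ for which the excursion starting at time $kN$ ends in $B_{z'}$.

The matrix $\mathsf P(z,z')=F_{zz'}/u_z$ is stochastic. Its entries are averages of the conditional probabilities in (6), so they obey the same bounds. A spanning tree has $p-1$ edges, so for large $c$ the tree formula gives
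$$\big|\gamma^{-1}\log\pi(z)+W(z)-\min W\big|\le6p\epsilon. \tag{7}$$

**Step 3: the counts are nearly stationary.** Fix $z$, and let $h(w)$ be the mean hitting time of $z$ from $w$ under $\mathsf P$, with $h(z)=0$. By (6), $\max h\le e^{\gamma(\bar V+3\epsilon)}$. The mean return time to $z$ is $1/\pi(z)$, so
$$(h-\mathsf Ph)(w)=1-\mathbf 1\{w=z\}/\pi(z).$$

Let $z_1,\dots,z_r$ label the successive visits of SGD to $\mathcal B$ at block times before $KN$, and let $z_{r+1}$ label the next visit. The sum $\sum_{i\le r}(h(z_i)-h(z_{i+1}))$ telescopes, and its expectation is $\sum_wu_w(h-\mathsf Ph)(w)$. With $|u|=\sum_wu_w$, we obtain
$$\big|\,|u|-u_z/\pi(z)\big|\le e^{\gamma(\bar V+3\epsilon)}. \tag{8}$$

The excursion starting at time $0$, together with those starting at the $r$ visits, covers the first $K$ blocks. Lemma B.2 gives $K\le e^{\gamma\epsilon}(1+|u|)$. Hence $Ke^{-2\gamma\epsilon}\le|u|\le K$ for large $c$, and the right side of (8) is at most $|u|/2$. Combining this with (7),
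$$\big|\gamma^{-1}\log(u_z/K)+W(z)-\min W\big|\le(6p+3)\epsilon. \tag{9}$$

**Step 4: conclusion.** Take $K=\lceil n/N\rceil$ and use the same covering by excursions. Lemma B.2 gives
$$\mathbb E\mu_n(G)\le\frac Nn\Big(e^{\gamma\epsilon}+\sum_zu_ze^{-\gamma(V(z,G)-2\epsilon)}\Big).$$
Here $Ne^{\gamma\epsilon}/n\le e^{-\gamma\bar V}$, $I\le\bar V$ and $NK\le2n$. By (9), for nonempty $G$ the right side is at most
$$(2p+1)\exp\big(-\gamma(\inf_GI-(6p+5)\epsilon)\big).$$
This proves (3).

Next take $K=\lfloor n/N\rfloor$, and let $z$ attain the minimum in the definition of $I(y)$. Applying (β) in each block that starts in $B_z$ gives
$$\mathbb E\mu_n(B(y,\delta))\ge\frac{\tau_0u_z}{2n\eta}e^{-\gamma(V(z,y)+2\epsilon)}\ge\frac{\tau_0}{4(T+1)}e^{-\gamma(I(y)+(6p+5)\epsilon)}.$$
This proves (4).

Finally, $D\setminus\Omega^*$ is compact. If it is nonempty, the continuous function $I$ has a positive minimum on it, by Proposition 3. Taking $\delta$ to be half of this minimum gives (5). ∎

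### C.2 Proof of Proposition 3

*Part 1.* Suppose $z\in\mathcal C$ is not a local minimum. There are $x_j\to z$ with $f(x_j)<f(z)$. Along a subsequence, their trajectories converge to a single $z'\in\mathcal C$. Thus
$$V(z,z')=0,\qquad f(z')<f(z). \tag{10}$$
In an optimal tree rooted at $z$, the path from $z'$ to $z$ costs at least $(f(z)-f(z'))/M>0$. Delete an edge $u\to v$ of positive cost from that path and add $z\to z'$. The result is a cheaper tree rooted at $u$, so $z\notin\mathcal M^*$.

Now let $m$ be a local minimum and $x\ne m$. Choose $r<|x-m|$ and $a>0$ such that $f\ge f(m)+a$ on the shell $\{y\in D:r/2\le|y-m|\le r\}$. A chain from $m$ of cost below $\min\{r/2,a/M\}$ can neither enter this shell nor jump over it. Hence $V(m,x)>0$. Since $I(x)=0$ means that $V(m,x)=0$ for some $m\in\mathcal M^*$, part 1 follows.

*Part 2.* An edge leaving a local minimum $m'$ costs at least $R(m')$. So $W(m)\ge\sum_{m'\ne m}R(m')$. Irreducibility provides a tree on the local minima, rooted at $m$, with exactly this cost. Attach each remaining critical point by an edge as in (10). These edges are free, and they create no cycle because $f$ decreases along them. Therefore $W(m)=\sum_{m'}R(m')-R(m)$.

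It remains to check that $I=W-\min W$ on $\mathcal C$. For $z\ne z'$, take an optimal tree rooted at $z$, add $z\to z'$, and delete the edge leaving $z'$. This shows $W(z')\le W(z)+V(z,z')$, as required.

*Part 3.* For $x<y$,
$$V(x,y)=\int_x^y\mathbf 1\{f'>0\},\qquad V(y,x)=\int_x^y\mathbf 1\{f'<0\}.$$
For the upper bounds, jump across the uphill intervals and follow the flow along the downhill ones. For the lower bounds, note that $\int^v\mathbf 1\{f'>0\}$ and $-\int^v\mathbf 1\{f'<0\}$ are 1-Lipschitz in $v$ and nonincreasing along the flow.

Consequently $V(x,y)-V(y,x)=S(y)-S(x)$. Reversing the path from $z'$ to $z$ in an optimal tree rooted at $z$ gives $W(z')\le W(z)+S(z')-S(z)$. By symmetry, $W-S$ is constant on $\mathcal C$. Finally,
$$\min_z[S(z)+V(z,x)]=S(x)+\min_zV(x,z)=S(x).$$
So $I-S$ is constant, and $\min I=0$. ∎

## Appendix D. Proof of Theorem 4

Here $b$ is fixed, and $Q$ abbreviates $Q(c)\sim Q(1/\eta)$. Potter's bound for slowly varying functions gives $Q(t)\ge(1-\epsilon)(t/c)^{1/2}Q(c)$ for all sufficiently large $t\le c$. Near-minimizers in (2) tend to infinity, by (11) below. Hence $\theta(c)\sim Q(c)/c$ and $\gamma\sim Q/b$.

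**Lemma D.1.** *There are $\rho$ and $T$ such that, for every $\epsilon>0$ and all small $\eta$, the following hold for every local minimum $m$.*

1. *If $X_0\in B_m$, the excursion leaves $\Omega(m)$ or ends outside $B_m$ with probability at most $e^{-(J(m)-\epsilon)Q}$.*
2. *If $X_0\in B_m$ and $m\to m'$ is typical, then $\mathbb P_0(X_N\in B_{m'})\ge e^{-(J(m)+\epsilon)Q}$.*
3. *From any $X_0$, the point $X_N$ lies in the ball of some local minimum with probability at least $e^{-(1+\epsilon)Q}$.*

*Proof of Theorem 4.* Let $p=|\mathcal C|$ and $\epsilon=\delta/(2p+6)$, and measure time in blocks. For $m\notin\mathcal M^{\rm large}$, let $m^+$ be its successor on a shortest typical path to $\mathcal M^{\rm large}$.

A *stay* at $m$ starts at a block time in $B_m$ and ends at the first later block time in $\mathcal B\setminus B_m$. Let $\chi$ be its number of excursions, and let $J=J(m)\le J^*-1$. By Lemma D.1,
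$$e^{(J-\epsilon)Q}\le\mathbb E_0\chi\le e^{(J+\epsilon)Q}.$$
The stay therefore ends in $B_{m^+}$ with probability at least $e^{-(J+\epsilon)Q}\mathbb E_0\chi\ge e^{-2\epsilon Q}$. By Lemma B.2, its mean duration is at most $e^{(J^*-1+2\epsilon)Q}$.

An *attempt* first waits for a block time in the ball of a local minimum. It then continues through stays until it reaches the ball of a point of $\mathcal M^{\rm large}$, or until a stay misses its designated successor. By part 3 of the lemma and $J^*\ge2$, its mean duration is at most $p\,e^{(J^*-1+2\epsilon)Q}$. It succeeds with probability at least $e^{-2p\epsilon Q}$. Repeating attempts, the mean time to reach $\bigcup_{m\in\mathcal M^{\rm large}}B_m$ is at most $e^{(J^*-1+(2p+3)\epsilon)Q}$, from any state and history.

Let $K=\lceil e^{(J^*-1+(2p+4)\epsilon)Q}\rceil$. By repeated use of Markov's inequality, these balls are missed for $K$ blocks with probability at most $2^{-\lfloor e^{\epsilon Q}/3\rfloor}\le e^{-Q}$. Once such a ball $B_m$ is reached, part 1 bounds the probability of leaving $\Omega(m)$ within $K$ further blocks by
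$$Ke^{-(J^*-\epsilon)Q}\le2e^{-(1-(2p+5)\epsilon)Q}.$$
Apply both bounds starting from time $n-KN\ge0$. ∎

*Proof of Lemma D.1.* Write $J=J(m)$. We first choose $\rho$ small, and then $T$ large.

*Part 1.* Let $A\subset\Omega(m)$ be compact and contain $m$. For small $r$, the flow attracts $A^r$ uniformly to $m$. By continuous dependence on initial data, $\mathcal O(A)$ is compact, and $\mathcal O(A^r)$ lies in any given neighborhood of it for small $r$. In particular, $\Gamma_0,\dots,\Gamma_{J-1}$ are compact subsets of $\Omega(m)$.

Define $A_0=\mathcal O(B_m)$ and $A_{j+1}=\mathcal O(A_j^{\,b+\rho})$. By induction, for $j<J$ the set $A_j$ lies in an arbitrarily small neighborhood of $\Gamma_j$ when $\rho$ is small. Choose $\rho$ so that $A_{J-1}^{\,\rho}$ lies in $\Omega(m)$ and meets no $B_z$ with $z\ne m$.

For any $T\ge1$, Lemma B.2 provides $j_1$ with $\mathbb P_0(\nu>j_1)\le e^{-JQ}$. Fix $\kappa\in(0,1)$, and call step $n$ *large* if $|Z_n|>\kappa c/2$. The probability of $J$ or more large steps by time $j_1N$ is at most
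$$\big(j_1NH(\kappa c/2)\big)^J=e^{-(J-o(1))Q}.$$

Between large steps, the iterates coincide with recursion (1) run with threshold $\kappa b$ and the same noise. The speed of that recursion is $(1+o(1))Q/(\kappa b)$. Apply Lemma B.1 to it from time $0$ and from each of the first $J-1$ large steps. For $\kappa$ small, each of these stretches deviates from the flow by more than $\rho$ before time $j_1N$ with probability at most $e^{-JQ}$.

Outside all these exceptional events, the iterates lie in $A_i^{\,\rho}$ after $i$ large steps. So the whole excursion lies in $A_{J-1}^{\,\rho}$, which proves part 1.

*Part 2.* By definition of a typical transition, there is a chain $m=x_0,\dots,x_J\in\Omega(m')$ whose jumps $w_i=x_i-\Phi_{t_i}(x_{i-1})$ satisfy $|w_i|\le b$. Choose $r>0$ with $B(x_J,r)\subset\Omega(m')$.

For each $i$, follow the flow within $\kappa$ for $\lfloor t_i/\eta\rfloor$ steps, which has probability at least $1/2$. Then apply Lemma B.4 with
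$$\ell=\lfloor\kappa c\rfloor,\qquad U=\{v:|v/c-w_i/b|\le\kappa\},\qquad q=c^{-1}(cH(c))^{1+\kappa}.$$
This succeeds with probability at least $e^{-(1+2\kappa)Q}$. The displacement before the large noise is at most $M_1\kappa b$. Since $\varphi_b$ is 1-Lipschitz, the truncated step differs from $w_i$ by at most $\kappa b+\eta M$.

Since $\Pi$ is also 1-Lipschitz, each link multiplies the error by at most $e^{Lt_i}$ and adds $O(\kappa)$. For small $\rho$ and $\kappa$, the iterates therefore reach $B(x_J,r)$ within $(\sum_it_i+Jb)/\eta$ steps.

Let $T$ exceed $\sum_it_i+Jb$ by a time after which the flow keeps $B(x_J,r)$ inside $B(m',\rho/2)$. This choice does not depend on $\kappa$. One more use of Lemma B.1 gives
$$\mathbb P_0(X_N\in B_{m'})\ge2^{-J-1}e^{-J(1+2\kappa)Q}.$$
Now take $\kappa<\epsilon/(2J)$.

*Part 3.* By density, the union of the attraction fields contains a finite set that is within distance $b$ of every point of $D$. Repeat the argument of part 2 with one link, from $X_0$ to the nearest point of this set. ∎

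## Appendix E. Proof of Theorem 5

Let $\Lambda$ be the logarithmic moment generating function of the first coordinate of $Z_1$. It is even, and it is finite and positive for $0<|s|\le a$. Put $a_1=a/16$ and
$$D=[-3,2]\times[-1,1]^{d-1},\qquad f(x)=g(x_1)+\tfrac12\sum_{i\ge2}x_i^2.$$
Choose $g$ smooth, with $g'<0$ on $[-3,-2)\cup(0,1)$, with $g'>0$ on $(-2,0)\cup(1,2]$, and with
$$g'\le\frac{\Lambda(a_1)}{2a_1}\ \text{ on }[-2,0],\qquad g'\le-\frac{2\Lambda(a)}a\ \text{ on }[\tfrac14,\tfrac34].$$

The minima $m_1,m_2$ have first coordinates $-2$ and $1$, and $\Omega(m_1)=\{x\in D:x_1<0\}$. Projecting a chain onto the first axis does not increase its cost. The one-dimensional formulas of Appendix C.2 therefore give $R(m_1)=2$, $R(m_2)=1$ and $\mathcal M^*=\{m_1\}$.

Let $Y_n$ and $\xi_{n+1}$ be the first coordinates of $X_n$ and $\varphi_c(Z_{n+1}-\nabla f(X_n))$. Then $Y_{n+1}$ is the projection of $Y_n+\eta\xi_{n+1}$ onto $[-3,2]$. Clipping acts only when $|Z_{n+1}|>c-M$. By dominated convergence, for $|s|\le a$ and uniformly in the state,
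$$\mathbb E_ne^{s\xi_{n+1}}=e^{\Lambda(s)-sg'(Y_n)}+o(1).$$
Hence there is $\kappa>0$ such that, for large $c$,
$$\mathbb E_ne^{a_1\xi_{n+1}}\ge1+\kappa\ \text{ if }Y_n<\tfrac34,\qquad \mathbb E_ne^{-a\xi_{n+1}}\le1\ \text{ if }Y_n\in[\tfrac14,\tfrac34].$$

Let $\tau$ be the first time that $Y_n\ge3/4$. Before $\tau$, projection can only increase $Y$, since $b\le1/8$. So the process $e^{a_1(Y_n+3)/\eta}\ge1$ has drift at least $\kappa$. If $\tau>0$, it is at most $e^{a/(4\eta)}$ up to time $\tau$. Thus $\mathbb E_0\tau\le e^{a/(4\eta)}/\kappa$.

To pass from $[3/4,2]$ to below $1/4$, the process must at some time be in $[5/8,3/4)$ and then leave $[1/4,3/4]$ downwards. On $[1/4,3/4]$ the process $e^{-aY_n/\eta}$ is a supermartingale. So, for each starting time, such a passage has probability at most $e^{-3a/(8\eta)}$.

With $k=\lceil e^{5a/(16\eta)}\rceil$, we conclude that
$$\mathbb P_0(Y_k<0)\le\frac{e^{a/(4\eta)}}{\kappa k}+ke^{-3a/(8\eta)}\le(\kappa^{-1}+2)e^{-a/(16\eta)}.$$
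Apply this from time $n-k$, which is nonnegative when $c_0$ is large. ∎

## Appendix F. Proof of Technical Lemmas

We first record the properties of $\theta=\theta(c)$. Since $H$ is monotone and integrable, $tH(t)\le\bar H$ and $tH(t)\to0$. So $Q$ is bounded below by a positive constant, and $Q(t)\to\infty$. The heavy-tail condition gives $\liminf_{t\to\infty}Q(t)/t=0$, hence $\theta\to0$.

Choose $t_c\le c$ with $Q(t_c)/t_c\le(1+1/c)\theta$. Then
$$t_c\to\infty,\qquad \theta t_c\sim Q(t_c)\to\infty,\qquad \gamma=\theta c/b\ge\theta t_c/\bar b\to\infty. \tag{11}$$

### F.1 Proof of Lemma B.1

Write $X_{n+1}=\Pi(X_n-\eta\nabla f(X_n)+\eta\zeta)$, where
$$\zeta=\varphi_c(Z-\nabla f(X_n))+\nabla f(X_n),\qquad Z=Z_{n+1}.$$
Then $|\zeta|\le\min\{|Z|,c\}+2M$ and $|\zeta-Z|\le(|Z|+M-c)_+$. Fix $r>0$. By Assumption 2(a),(b) and dominated convergence,
$$|\mathbb E_n\zeta|=o(1),\qquad \mathbb E_n\min\{2|\zeta|,\eta|\zeta|^2/r\}=o(1). \tag{12}$$

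Let $\psi(v)=e^v-1-v$. The key estimate is that, for every fixed $\lambda'\in(0,1)$,
$$\mathbb E_n\psi(\lambda'\theta|\zeta|)=o(\theta). \tag{13}$$
Integration by parts bounds the left side by
$$\psi(2M\theta)+\theta\int_0^c\big(e^{\lambda'\theta(t+2M)}-1\big)H(t)\,dt.$$
The first term is $O(\theta^2)$. Split the integral at $t=A/\theta$, for a constant $A>0$.

For $t\le A/\theta$, the integrand is at most $e^{A+1}H(t)$ and tends to zero pointwise. This part is therefore $o(1)$.

For all $t\le c$, definition (2) gives $H(t)\le1/(t(e^{\theta t}-1))$. So the remaining part is at most
$$e^{2M\theta}\int_A^\infty\frac{e^{\lambda'v}}{v(e^v-1)}\,dv.$$
Letting $c\to\infty$ and then $A\to\infty$ proves (13).

Now put $y_n=\Phi_{n\eta}(X_0)$, $\Delta_n=X_n-y_n$, and $h(x)=\sqrt{r^2+|x|^2}$. The function $h$ is 1-Lipschitz and its Hessian has norm at most $1/r$. Let $v_n=X_n-\eta\nabla f(X_n)-y_{n+1}$. Since $y_{n+1}\in D$ and $\Pi$ is 1-Lipschitz,
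$$h(\Delta_{n+1})\le h(v_n+\eta\zeta),\qquad h(v_n)\le(1+L\eta)h(\Delta_n)+LM\eta^2.$$

The increment $\Xi=h(v_n+\eta\zeta)-h(v_n)$ satisfies $|\Xi|\le\eta|\zeta|$. Taylor's formula and (12) give $\mathbb E_n\Xi\le o(\eta)$. By (13), uniformly over $0\le a\le\lambda'\gamma$,
$$\mathbb E_ne^{a\Xi}\le1+a\mathbb E_n\Xi+\mathbb E_n\psi(a|\Xi|)\le1+o(\theta).$$

Set $a_n=\lambda'\gamma(1+L\eta)^{-n}$. Since $\gamma\eta^2=o(\theta)$, there is a deterministic $\varepsilon_c\ge0$ with $\varepsilon_c\to0$ such that
$$\exp\big(a_nh(\Delta_n)-n\varepsilon_c\theta\big)$$
is a supermartingale.

Choose $\lambda'<1$ and $\lambda''$ with $\lambda<\lambda''<\lambda'e^{-LT}$. For $n\le\lceil T/\eta\rceil$ and large $c$, we have $a_n\ge\lambda''\gamma$ and $n\varepsilon_c\theta=o(\gamma)$. The maximal inequality gives, for all $s\ge0$,
$$\mathbb P_0\Big(\max_{n\le\lceil T/\eta\rceil}|\Delta_n|\ge s\Big)\le e^{\gamma r+o(\gamma)-\lambda''\gamma s}.$$
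Integrating in $s$ bounds the expectation in the lemma by $e^{\gamma r+o(\gamma)}$. Since $r$ is arbitrary, the lemma follows. ∎

### F.2 Proof of Lemma B.2

By compactness there is $a>0$ such that $f(\Phi_1(x))\le f(x)-a$ for all $x\in D\setminus\mathcal B$. Let $d_k=|X_{(k+1)N}-\Phi_{N\eta}(X_{kN})|$. On $\{\nu>j\}$,
$$f(X_{(k+1)N})\le f(X_{kN})-a+Md_k\qquad(k=1,\dots,j).$$
Hence $\sum_{k=1}^jd_k\ge(ja-\operatorname{osc}_Df)/M$. Apply Lemma B.1 in each block with $\lambda=e^{-LT}/2$. Markov's inequality gives
$$\mathbb P_0(\nu>j)\le\exp\big(-\lambda\gamma(ja-\operatorname{osc}_Df)/M+j\,o(\gamma)\big),$$
which proves the first claim.

Choose $j_1\ge j_0$ with $a'j_1\ge\operatorname{diam}D$. For nonempty $G$,
$$\mathbb E_0[\nu;\nu>j_1]\le(j_1+2)e^{-\gamma\operatorname{diam}D}\le(j_1+2)e^{-\gamma V(X_0,G)}.$$

Next choose $\lambda\in(0,1)$ with $(1-\lambda)\operatorname{diam}D\le\delta/2$, and $T'>0$ with $\lambda<e^{-LT'}$. Cover $[0,j_1N]$ by a bounded number of consecutive intervals of $\lceil T'/\eta\rceil$ steps.

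For $n\le j_1N$, the iterates at the interval endpoints before $n$, followed by $X_n$, form a chain. So $\max_{n\le j_1N}V(X_0,X_n)$ is at most the sum of the maximal deviations from the flow on these intervals. By Lemma B.1 and Markov's inequality,
$$\mathbb P_0(X_n\in G\text{ for some }n\le j_1N)\le e^{-\lambda\gamma V(X_0,G)+o(\gamma)}.$$
Multiply this by $j_1$ and add the bound for $\{\nu>j_1\}$. ∎

### F.3 Proof of Lemma B.4

Define
$$E_n=\Big\{\tau\ge n,\ \sum_{i<n}|Z_i|\le4\bar H\ell\Big\}\in\mathcal F_{n-1},\qquad F=\bigcup_{n\le\ell}\big(E_n\cap\{Z_n\in U\}\big).$$
The union is disjoint. Step $i$ has length at most $\eta(M+|Z_i|)$, so $F$ is contained in the event of the lemma.

By Markov's inequality, $\sum_{i\le\ell}|Z_i|\le4\bar H\ell$ with probability at least $3/4$. If this holds and $F$ fails, then all of $E_1,\dots,E_\ell$ occur. Therefore
$$\mathbb P_0(F)\ge q\sum_{n\le\ell}\mathbb P_0(E_n)\ge\ell q\big(\tfrac34-\mathbb P_0(F)\big).$$
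Since $\ell q\le1/2$, this gives $\mathbb P_0(F)\ge\ell q/2$. ∎

### F.4 Proof of Lemma B.3

**Step 1: moving along a segment.** We show that for every $\epsilon'>0$, large $c$ and all $y\in D$,
$$\mathbb P_0\big(X_n\in B(y,b)\text{ for some }n\le1/\eta\big)\ge e^{-\gamma(|X_0-y|+\epsilon')}. \tag{14}$$

Fix a small $\epsilon\in(0,1/5)$, and put $t=t_c$ and $s=\eta t\le b$. Suppose the current point $x$ has $|x-y|>b$, and let $u=(y-x)/|y-x|$. Apply Lemma B.4 with $U$ the set in Assumption 2(c), and with
$$\ell=\lfloor\epsilon t/M_1\rfloor,\qquad q=t^{-1}(tH(t))^{1+\epsilon}.$$
Here $\ell q\to0$ and $tH(t)\ge e^{-Q(t)}$. By (11), $Q(t)\sim\gamma s\to\infty$. So this *round* succeeds with probability at least
$$\frac\epsilon{4M_1}e^{-(1+\epsilon)Q(t)}\ge e^{-(1+2\epsilon)\gamma s}.$$

On success, the point $x'$ just before the large noise satisfies $|x'-x|\le\epsilon s$. For large $c$, the truncated step $w$ satisfies
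$$(1-2\epsilon)s\le|w|\le b,\qquad \big|w/|w|-u\big|\le2\epsilon.$$
Since $|w|<|x-y|$,
$$|\Pi(x'+w)-y|\le\epsilon s+|x-y|-(1-2\epsilon)|w|\le|x-y|-(1-5\epsilon)s.$$

Start a new round from the new point, until $B(y,b)$ is reached. Since $s\le b$, at most $|X_0-y|/((1-5\epsilon)s)$ rounds are needed. They take at most $\epsilon\operatorname{diam}D/((1-5\epsilon)\eta)$ steps in total. They all succeed with probability at least
$$\exp\Big(-\gamma\,\frac{1+2\epsilon}{1-5\epsilon}\,|X_0-y|\Big).$$
Choosing $\epsilon$ small proves (14).

**Step 2: following a chain.** Take a finite $\delta/8$-net of $D$. For each ordered pair of net points, fix a chain whose cost is within $\delta/8$ of optimal. Adding one link at each end, any $x,y\in D$ are joined by a chain of cost at most $V(x,y)+5\delta/8$. It has at most $k_0$ links and total time at most $T_0$, where $k_0,T_0$ depend only on $f,D,\delta$. Set
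$$\epsilon'=\delta/(16k_0),\qquad b_1=\epsilon'e^{-LT_0},\qquad T_1=T_0+k_0.$$

Take such a chain from $X_0$ to $y$, and suppose the current iterate is within $b$ of $x_{i-1}$. By Lemma B.1, after $\lfloor t_i/\eta\rfloor$ steps it is within $2\epsilon'$ of $\Phi_{t_i}(x_{i-1})$ with probability at least $1/2$. By (14), it then reaches $B(x_i,b)$ within $1/\eta$ steps with probability at least
$$\exp\big(-\gamma(|x_i-\Phi_{t_i}(x_{i-1})|+3\epsilon')\big).$$
Multiplying over the links, $B(y,b)$ is reached by time $T_1/\eta$ with probability at least $2^{-k_0}e^{-\gamma(V(X_0,y)+13\delta/16)}$. Since $\gamma\to\infty$, the lemma follows. ∎
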